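# Tied Slices for Sliced Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced Stein discrepancy (SSD) projects the score along one direction and the input of the test function along another, and the active slice method searches for the two separately. We ask how much the second direction is worth. Suppose that every *tied* slice, in which the two directions coincide, has discrepancy at most $\epsilon$. For the standard Gaussian target in any dimension $D\ge2$, we prove that the largest possible discrepancy of an untied slice is
$$\tfrac12\,\epsilon\log\log(1/\epsilon)+O(\epsilon)\qquad(\epsilon\to0),$$
uniformly in $D$. The gain from untying is therefore unbounded, but only by an iterated logarithm. We then show that dimension-free control is special to the Gaussian. For every other i.i.d. product target under mild regularity, tied slices can tend to zero while untied slices tend to infinity as $D$ grows. For the kernelized discrepancy with a fixed RBF kernel, this separation already occurs for the Gaussian target in the plane.

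## 1. Introduction

Stein discrepancies compare a distribution $q$ with a target $p$ that is known only through its score (Gorham & Mackey, 2015). To make them effective in high dimensions, Gong et al. (2021a) introduced the *sliced Stein discrepancy* (SSD). Unlike the sliced Wasserstein distance, SSD has two directions per slice: $r$ projects the score, and $g$ projects the input of the test function.

Much of the difficulty of using SSD comes from this pair. The active slice method of Gong et al. (2021b) solves one eigenvalue problem for $r$, and then another for $g$ given each $r$. Liu et al. (2022) instead use the same projector in both places, and prove that the resulting kernelized discrepancy still vanishes only when $q=p$. This does not tell us how much signal is lost by tying. To our knowledge, no quantitative comparison of the two designs is known, even for a Gaussian target. We obtain the following results.

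- For the standard Gaussian target, tied slices of size at most $\epsilon$ force all slices to have size at most $\frac12\epsilon\log\log(e+1/\epsilon)+C\epsilon$. The constant $C$ depends on neither $q$ nor the dimension.
- This bound is attained up to $O(\epsilon)$ by smooth, strongly log-concave distributions.
- For every regular non-Gaussian i.i.d. product target, an untied slice can be as large as $c\sqrt{D\epsilon}$. Dimension-free control thus characterizes the Gaussian among these targets.
- With a fixed RBF kernel, no such control holds for the kernelized discrepancy, even for a Gaussian target with $D=2$.

**Road map:** Section 2 defines tied slices. Section 3 states the Gaussian results and explains the iterated logarithm. Sections 4 and 5 treat product targets and kernels. Assumptions and all proofs are in the appendix.

## 2. Background

### 2.1 Sliced Stein discrepancy

Let $p,q$ be densities on $\mathbb R^D$ satisfying **Assumption 1** (density regularity, Appendix B). Write $s_p=\nabla\log p$ and $f^*=s_p-s_q$. For unit vectors $r,g$, the optimal test function of SSD is proportional to $\mathbb E_q[r^Tf^*\mid g^Tx]$ (Gong et al., 2021b, Proposition 1). Taking the proportionality constant to be one, as that paper does, gives
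$$S_{r,g}(q,p)=\mathbb E_q\Big[\,\mathbb E_q[r^Tf^*(x)\mid g^Tx]^2\Big].\tag{1}$$
Equivalently, by integration by parts,
$$\sqrt{S_{r,g}}=\sup_h\ \mathbb E_q\big[r^Ts_p(x)\,h(g^Tx)+r^Tg\;h'(g^Tx)\big],\tag{2}$$
where $h$ ranges over $C_c^\infty(\mathbb R)$ subject to $\mathbb E_q[h(g^Tx)^2]\le1$.

### 2.2 Tied slices

We compare the discrepancy called *maxSSD-rg* by Gong et al. (2021b) with its tied version:
$$S_{\max}=\sup_{r,g}S_{r,g},\qquad S_{\rm tie}=\sup_gS_{g,g}.$$
Clearly $S_{\rm tie}\le S_{\max}$. The worth of the second direction is measured by
$$\omega_p(\epsilon)=\sup\{S_{\max}(q,p):\ S_{\rm tie}(q,p)\le\epsilon\},$$
where $q$ ranges over densities satisfying Assumption 1.

For the standard Gaussian target $\gamma_D$, both kinds of slice have a classical meaning. If $\rho_g$ is the density of $g^Tx$ under $q$, then
$$S_{g,g}=\int\Big(\frac{\rho_g'(t)}{\rho_g(t)}+t\Big)^2\rho_g(t)\,dt,\qquad S_{r,g}=\mathbb E_q\big[\mathbb E_q[r^Tx\mid g^Tx]^2\big]\quad\text{for }r\perp g.\tag{3}$$
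A tied slice is the relative Fisher information of one projection. An orthogonal slice measures the regression of one projection on another.

## 3. Tied slices for Gaussian targets

### 3.1 Is the second direction necessary?

The three benchmark tests of Gong et al. (2021b) all have isotropic Gaussian targets. For such targets, the second direction is very nearly redundant.

**Theorem 1 (Tied slices control all slices).** *There is an absolute constant $C$ with the following property. Let $p=\gamma_D$, let $q$ satisfy Assumption 1, and let $\epsilon>0$. Suppose that $S_{v,v}\le\epsilon$ for every unit vector $v$ in a two-dimensional subspace $\Pi$. Then, for all unit vectors $r,g\in\Pi$,*
$$S_{r,g}\le\tfrac12\,\epsilon\log\log(e+1/\epsilon)+C\epsilon .$$

The theorem applies to any pair $(r,g)$, including a pair of active slices. A search over a single angle in the plane they span yields a tied slice that is almost as discriminative.

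A general target $\mathcal N(\mu,\Sigma)$ reduces to this case by whitening. The tie then reads $r\propto\Sigma g$, and score directions are normalized by $r^T\Sigma^{-1}r=1$.

### 3.2 Sharpness

Neither the iterated logarithm nor its coefficient can be improved.

**Theorem 2 (Matching lower bound).** *There are absolute constants $\epsilon_0,C>0$ such that, for all $D\ge2$ and $0<\epsilon\le\epsilon_0$, some smooth, strongly log-concave $q$ with bounded $f^*$ satisfies*
$$S_{\rm tie}(q,\gamma_D)\le\epsilon,\qquad S_{\max}(q,\gamma_D)\ge\tfrac12\,\epsilon\log\log(1/\epsilon)-C\epsilon .$$
*Hence $\omega_{\gamma_D}(\epsilon)=\frac12\epsilon\log\log(1/\epsilon)+O(\epsilon)$ as $\epsilon\to0$, uniformly in $D\ge2$.*

### 3.3 Relationship with Bernstein's inequality

Suppose $q/\gamma_D-1$ is an infinitesimal Hermite polynomial of a single degree, with symmetric coefficient tensor $T$. Then $S_{r,g}$ is proportional to $T(r,g,\dots,g)^2$. A symmetric form on a Euclidean space attains its norm on the diagonal (Banach, 1938), so untying gains nothing. Any gain must come from combining different degrees, which leads to the following extremal problem.

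Let $\mathcal T_l$ be the space of real trigonometric polynomials with frequencies in $\{-l,-l+2,\dots,l\}$.

**Proposition 1 (Bernstein's inequality across degrees).** *Define*
$$\Lambda_K=\sup\Big\{\sum_{l=1}^K\frac{b_l'(0)^2}{l^2}\ :\ b_l\in\mathcal T_l,\ \ \sum_{l=1}^Kb_l(\theta)^2\le1\ \text{ for all }\theta\Big\}.$$
*Then $\frac12\log K\le\Lambda_K\le\frac12\log K+C$.*

Intuitively, $b_l(\theta)$ is the degree-$l$ signal seen by the tied slice at angle $\theta$, and $b_l'(0)/l$ is the signal seen by the orthogonal slice. Different degrees can peak at different angles, while the orthogonal slice collects them all.

The extremal perturbation of degree $l$ lies at distance about $\sqrt l$ from the origin. Positivity of $q$ allows it only for $l\lesssim\log(1/\epsilon)$, which accounts for the second logarithm. The main work in Theorem 1 is to show that all higher degrees together contribute $O(\epsilon)$, although $q$ may have only two finite moments.

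## 4. Tied slices for product targets

We next take $p=p_1^{\otimes D}$, where $p_1$ satisfies **Assumption 2** (source regularity, Appendix B). By rotation invariance, this covers independent component models with i.i.d. sources and an orthogonal mixing matrix. Examples are logistic sources and Student-$t$ sources with more than two degrees of freedom.

**Theorem 3 (Separation for non-Gaussian targets).** *Let $p_1$ satisfy Assumption 2 and be non-Gaussian. There are $c,C>0$, depending only on $p_1$, such that*
$$\omega_{p_1^{\otimes D}}(\epsilon)\ge c\sqrt{D\epsilon}\qquad\text{whenever }C/D\le\epsilon\le1 .$$
*In particular, there are densities $q_D$ with $S_{\rm tie}\to0$ and $S_{\max}\to\infty$ as $D\to\infty$.*

For a Gaussian target, the mean of the data determines the mean of the score difference. For any other $p_1$, small perturbations can set these two means independently. We let the mean of the data lie on a circle and make the mean score difference tangent to that circle. Tied slices nearly cancel this rotation, whereas orthogonal slices detect it.

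Combining Theorems 1 and 3, after a shift and rescaling in the Gaussian case, gives a characterization.

**Corollary 3.1 (Gaussian dichotomy).** *Let $p_1$ satisfy Assumption 2 and let $\epsilon>0$. Then $\sup_D\omega_{p_1^{\otimes D}}(\epsilon)<\infty$ if and only if $p_1$ is Gaussian.*

## 5. Tied slices for the kernelized discrepancy

For a kernel $k$ on $\mathbb R$, the sliced kernelized Stein discrepancy is
$$SK_{r,g}=\mathbb E_{x,x'\sim q}\big[r^Tf^*(x)\,k(g^Tx,g^Tx')\,r^Tf^*(x')\big].$$
Since $SK_{r,g}\le\sup|k|\cdot S_{r,g}$, Theorem 1 bounds all kernelized slices in terms of $S_{\rm tie}$. However, $S_{\rm tie}$ cannot be replaced by its kernelized version.

**Proposition 2 (Separation under a fixed kernel).** *Let $k(s,t)=\int e^{i\xi(s-t)}\hat k(\xi)\,d\xi$, where $\hat k$ is even, positive, bounded and integrable, as for an RBF kernel of fixed bandwidth. For $p=\gamma_2$, there is a sequence of two-component Gaussian mixtures along which $\sup_gSK_{g,g}\to0$ and $\sup_{r,g}SK_{r,g}\to\infty$.*

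## 6. Related Work

**Projected Stein discrepancies:** Gong et al. (2021a, Appendix B.1) motivate the second direction by an example in which projecting the input along the given $r$ loses information. Gong et al. (2021b) bound the gap between SSD and the Fisher divergence using a Poincaré inequality. The closest result to ours is Theorem 2 of Liu et al. (2022), which shows that optimized tied projections separate distributions. Our results quantify the cost of that design for one-dimensional slices. Proposition 2 exploits the insensitivity of kernel discrepancies to distant mass, a phenomenon identified by Gorham & Mackey (2017).

**Projections and regression:** For whitened data and a Gaussian target, $S_{\rm tie}$ is the maximum of the Fisher information index of projection pursuit (Huber, 1985). Eaton (1986) characterized spherical laws by the vanishing of all the regressions in (3). Hall & Li (1993) showed that such regressions are nearly linear for typical directions in high dimensions, whereas Theorem 1 concerns the worst direction. Recent quantitative Cramér–Wold theorems compare sliced and unsliced Wasserstein distances, with dimension-dependent exponents (Niles-Weed & Shkrob, 2026; Zighem, 2026). They do not concern the conditional means studied here.

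**Tools:** The link between Banach's theorem and Bernstein's inequality is classical (see Chatzakou & Sarantopoulos, 2019). We also use the iterated-convolution cutoffs described by Hörmander (1983, §1.3) and the maximal theorem of Stein (1970). The comparison of lacunary partial sums with a semigroup is a standard device.

## 7. Conclusion

For a Gaussian target, the worst-case gain from the second direction of SSD is a factor $\frac12\log\log(1/\epsilon)+O(1)$ in every dimension $D\ge2$. For other regular i.i.d. product targets, and for fixed RBF kernels, tying can hide an arbitrarily large discrepancy.

These are statements about population discrepancies, not finite-sample test power. We have not optimized the constant in Theorem 1, and we do not claim that the rate in Theorem 3 is optimal.

---

## A. Terms and Notations

| Symbol | Meaning |
|---|---|
| $\gamma$ | standard normal density on $\mathbb R$ |
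| $\Vert\cdot\Vert_\gamma$, $\Vert\cdot\Vert_2$ | norms of $L^2(\gamma)$ and $L^2(dx)$ |
| $\delta u$ | the function $xu(x)-u'(x)$ |
| $H_l$ | orthonormal Hermite polynomials, with $H_l'=\sqrt l\,H_{l-1}$ and $\delta H_{l-1}=\sqrt l\,H_l$ |
| $P_l$ | Legendre polynomials |
| $X_\theta$ | $X\cos\theta+Y\sin\theta$, for a planar vector $Z=(X,Y)$ |

Constants $c,C$ may change from line to line. They are absolute in Appendices B–E, and may depend on $p_1$ in Appendix F and on $k$ in Appendix G. We write $a\asymp b$ when $cb\le a\le Cb$.

## B. Assumptions and Standard Results

**Assumption 1** (Density regularity). The densities $p,q$ are positive and $C^1$ on $\mathbb R^D$, and $\mathbb E_q[|s_p|^2+|s_q|^2]<\infty$.

**Assumption 2** (Source regularity). The density $p_1$ is positive and $C^1$ on $\mathbb R$, with finite variance and finite Fisher information.

Under Assumption 1 we have $q\in W^{1,1}$, which justifies (2). It also follows that $\rho_g$ is absolutely continuous, with $\rho_g'/\rho_g=\mathbb E_q[g^Ts_q\mid g^Tx]$. These two facts give (3).

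We use four standard results. The first three can be found in Szegő (1975).

**Bernstein's inequality.** A trigonometric polynomial $T$ of degree at most $N$ satisfies $\|T'\|_\infty\le N\|T\|_\infty$.

**Mehler's formula.** For $0<t<1$,
$$\sum_{l\ge0}t^lH_l(x)^2=(1-t^2)^{-1/2}e^{tx^2/(1+t)}.$$
Take $t=1/3$ or $t=n/(n+1)$ and apply Cauchy–Schwarz. Every polynomial $u$ of degree at most $n$, where $n\ge1$, then satisfies
$$|u(x)|\le C\|u\|_\gamma\min\big\{3^{n/2}e^{x^2/8},\ n^{1/4}e^{x^2/4}\big\}.\tag{4}$$
The bilinear form of the formula gives, for $Z\sim\gamma_2$,
$$\mathbb E[H_l(X_\alpha)\mid X_\theta]=\cos^l(\theta-\alpha)\,H_l(X_\theta).\tag{5}$$

**Legendre polynomials.** They form an orthogonal basis of $L^2[-1,1]$, with $\int_{-1}^1P_l^2=2/(2l+1)$, $P_l(1)=1$ and $P_l'(1)=l(l+1)/2$. They satisfy $((1-t^2)P_l')'=-l(l+1)P_l$.

**Maximal theorem** (Stein, 1970, Chapter III). The Ornstein–Uhlenbeck semigroup, defined by $T_tH_l=e^{-lt}H_l$, satisfies $\big\|\sup_{t>0}|T_th|\big\|_\gamma\le C\|h\|_\gamma$.

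## C. Proof of Proposition 1

*Upper bound.* Replacing $b=(b_1,\dots,b_K)$ by $(b(\theta)-b(-\theta))/2$ preserves the constraints and the objective, so we may assume that $b$ is odd. Bernstein's inequality, applied to $\sum_{l\le n}c_lb_l$ for all unit vectors $c$, gives
$$\sum_{l\le n}b_l'(\theta)^2\le n^2.\tag{6}$$
In particular, $|b(\theta)|\le\min(1,K|\theta|)$.

Write $b_l(\theta)=\sin\theta\,Q_l(\cos\theta)$, where $Q_l=\sum_ja_jP_j$ and $j$ runs over $l-1,l-3,\dots$. For these indices, $\sum_j(2j+1)=l(l+1)/2$. Since $Q_l^2$ is even, $\int_0^1Q_l^2=\sum_ja_j^2/(2j+1)$. Cauchy–Schwarz gives
$$b_l'(0)^2=Q_l(1)^2\le\frac{l(l+1)}2\int_0^1Q_l^2=\frac{l(l+1)}2\int_0^{\pi/2}\frac{b_l(\theta)^2}{\sin\theta}\,d\theta .$$
Therefore
$$\sum_{l\le K}\frac{b_l'(0)^2}{l(l+1)}\le\frac12\int_0^{\pi/2}\frac{\min(1,K^2\theta^2)}{\sin\theta}\,d\theta\le\frac12\log K+C.$$
Replacing $l(l+1)$ by $l^2$ adds at most $\sum_lb_l'(0)^2/l^3$. Grouping $l$ dyadically and using (6), this is at most $\sum_{i\ge0}8^{-i}4^{i+1}=8$.

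*Lower bound.* Take
$$b_l(\theta)=\frac{\sqrt{2l+1}}{l(l+1)}\,\sin\theta\;P_l'(\cos\theta)\in\mathcal T_l.\tag{7}$$
Legendre's equation gives $\int_t^1P_l=(1-t^2)P_l'(t)/(l(l+1))$. Parseval's identity for $1_{[t,1]}$ gives
$$\sum_{l\ge1}(2l+1)\Big(\int_t^1P_l\Big)^2=2(1-t)-(1-t)^2=1-t^2.$$
Thus $\sum_{l\ge1}b_l(\theta)^2$ equals $1$ when $\sin\theta\ne0$, and it equals $0$ otherwise. Finally, $b_l'(0)^2/l^2=(2l+1)/(4l^2)\ge1/(2l)$. Summing over $l\le K$ proves the claim. ∎

## D. Proof of Theorem 1

Choose a unit vector $g^\perp\in\Pi$ orthogonal to $g$. For $x\sim q$, put $X=g^Tx$, $Y=(g^\perp)^Tx$, $Z=(X,Y)$ and $\mu(X)=\mathbb E[Y\mid X]$. Expanding $r$ in the basis $g,g^\perp$ and applying Cauchy–Schwarz in (1) gives
$$S_{r,g}\le S_{g,g}+S_{g^\perp,g}\le\epsilon+\mathbb E[\mu(X)^2].$$
It remains to bound $\mathbb E[\mu(X)^2]$.

Let $\rho_\theta$ be the density of $X_\theta$. By (2), for every $\theta$ and every $u\in C_c^\infty(\mathbb R)$,
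$$|\mathbb E[(\delta u)(X_\theta)]|\le\sqrt\epsilon\,\|u\sqrt{\rho_\theta}\|_2.\tag{8}$$

### D.1 Density and tail estimates

**Lemma 1 (Square-root densities).** *The function $w=\sqrt{\rho_\theta}-\sqrt\gamma$ satisfies*
$$\|w\|_2^2\le\epsilon/2,\qquad\|xw\|_2^2\le2\epsilon,\qquad w(x)^2\le\epsilon/\max(1,|x|).$$

*Proof.* Let $\psi=\sqrt{\rho_\theta}$. Assumption 1 gives $\psi',x\psi\in L^2$, and (3) gives $\|\psi'+x\psi/2\|_2^2\le\epsilon/4$.

Put $c_l=\int\psi H_l\sqrt\gamma$. Integration by parts gives $\int(\psi'+x\psi/2)H_{l-1}\sqrt\gamma=\sqrt l\,c_l$, so $\sum_llc_l^2\le\epsilon/4$. Since $0\le c_0\le1$ and $\sum_lc_l^2=1$,
$$\|w\|_2^2=2(1-c_0)\le2(1-c_0^2)\le\epsilon/2.$$
Next, $w'+xw/2=\psi'+x\psi/2$. Expanding the square,
$$\|w'\|_2^2+\tfrac14\|xw\|_2^2=\|w'+xw/2\|_2^2+\tfrac12\|w\|_2^2\le\epsilon/2.$$
Finally, integrate $(w^2)'$ from $x$ to infinity, away from the origin. This gives $w(x)^2\le2\|w\|_2\|w'\|_2\le\epsilon$ and $|x|w(x)^2\le2\|xw\|_2\|w'\|_2\le\epsilon$. ∎

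Lemma 1 implies $\mathbb E[\mu(X)^2]\le\mathbb E[Y^2]\le2+4\epsilon$. This proves the theorem when $\epsilon$ exceeds any fixed positive constant, so from now on $\epsilon$ is small. Define $L>1$, $m$, $M$ and $K$ by
$$L\gamma(L)=4\epsilon,\qquad m=\lceil\log L\rceil,\qquad M=L-\frac{m+3}L,\qquad K=\lfloor L^2/10\rfloor .$$
Then $L$ is large, and
$$L^2\asymp\log(1/\epsilon),\qquad e^{L^2/4}\sqrt\epsilon\asymp\sqrt L,\qquad\gamma(M)\asymp L\gamma(L)\asymp\epsilon.\tag{9}$$

**Lemma 2 (Bulk and tails).** *For every $\theta$:*

(a) *$\frac14\gamma\le\rho_\theta\le\frac94\gamma$ on $[-L,L]$, and $\gamma/\rho_\theta\le1+CL^{-1/2}$ on $[-M,M]$;*

(b) *$\mathbb E[|Z|^21_{|Z|>2L}]\le C\epsilon$;*

(c) *$\mathbb P(|Z|>M)\le C\epsilon$;*

(d) *$\mathbb E[Y^21_{|X|>M}]\le C\epsilon$.*

*Proof.* The function $\max(1,|x|)\gamma(x)$ decreases in $|x|$. By Lemma 1, $w^2/\gamma$ is therefore at most $1/4$ on $[-L,L]$ and at most $C/L$ on $[-M,M]$. This gives (a).

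From $\rho_\theta\le2\gamma+2w^2$ we obtain
$$\mathbb E[X_\theta^21_{|X_\theta|>L}]\le C\epsilon.\tag{10}$$
Since $|Z|^21_{|Z|>2L}\le2X^21_{|X|>L}+2Y^21_{|Y|>L}$, (b) follows. Combining (a) and (10) also gives
$$\mathbb P(|X_\theta|>t)\le C\gamma(t)/t+C\epsilon/L^2\qquad(t\ge1).\tag{11}$$

For (c), take $\lceil\pi L\rceil$ equally spaced angles. If $|Z|>M$, one of them has $X_\theta>M\cos(1/L)\ge M-1/L$. By (9) and (11), each such event has probability at most $C\epsilon/L$. A union bound gives (c).

For (d), suppose that $|X|>M$ and $|Y|>s$. Then $|X_\theta|>\sqrt{M^2+s^2}$ for one of the angles $\theta=\pm\arctan(s/M)$. By (10) and (11),
$$\mathbb E[Y^21_{|X|>M}]\le C\epsilon+\int_0^L2s\,\mathbb P(|X|>M,|Y|>s)\,ds\le C\epsilon+C\int_0^Ls\Big(\gamma(M)e^{-s^2/2}+\frac\epsilon{L^2}\Big)ds\le C\epsilon.\qquad∎$$

### D.2 Reduction to Hermite coefficients

Set $a_i=1/L$ for $1\le i\le m$, and $a_{m+i}=2^{-i/2}/L$ for $i\ge1$. Then $\sum_ia_i\le L-M$. Let $\chi$ be the convolution of the indicator of $\{|x|\le(L+M)/2\}$ with the uniform probability densities on all the intervals $[-a_i/2,a_i/2]$.

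We have $0\le\chi\le1$, with $\chi=1$ on $[-M,M]$ and $\chi=0$ outside $[-L,L]$. The derivative of the $i$-th uniform density is a measure of total variation $2/a_i$. Hence $\chi$ is smooth and, for every integer $j\ge0$,
$$\|\chi^{(i)}\|_\infty\le(2^{1+j/2}L)^i\qquad(0\le i\le m+j).\tag{12}$$

Define $\mathcal L(h)=\mathbb E[Yh(X)\chi(X)]$. This is the $L^2(\gamma)$ inner product of $h$ with $F=\mu\chi\rho_0/\gamma$, and $F\in L^2(\gamma)$ by Lemma 2(a). On $[-M,M]$ we have $\mu^2\rho_0=F^2\gamma\cdot\gamma/\rho_0$. Lemma 2(a), Lemma 2(d) and Parseval's identity give
$$\mathbb E[\mu(X)^2]\le(1+CL^{-1/2})\sum_{l\ge1}\mathcal L(H_{l-1})^2+C\epsilon.\tag{13}$$

### D.3 Low degrees

**Lemma 3 (Main term).** *$\sum_{l\le K}\mathcal L(H_{l-1})^2\le\epsilon\big(\frac12\log K+C\big)$.*

*Proof.* Define $b_l(\theta)=\sqrt l\;\mathbb E[H_l(X_\theta)1_{|Z|\le M}]$. Then $b_l\in\mathcal T_l$, and
$$b_l'(0)/l=\mathbb E[YH_{l-1}(X)1_{|Z|\le M}].$$
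Let $c\in\mathbb R^K$ be a unit vector and put $u=\sum_{l\le K}c_lH_{l-1}$. Then $\|u\|_\gamma=1$ and $\|u'\|_\gamma\le L$. Since $3^{K/2}e^{L^2/8}\le e^{0.18L^2}$, the bounds (4) and (12) give
$$|u\chi|+|\delta(u\chi)|\le B:=Ce^{L^2/5}.$$
By (9), $LB\sqrt\epsilon\le C/L$. By Lemma 1, $\|u\chi\sqrt{\rho_\theta}\|_2\le1+B\sqrt\epsilon$. Now (8) and Lemma 2(c) yield
$$\sum_lc_lb_l(\theta)=\mathbb E\big[\delta(u\chi)(X_\theta)1_{|Z|\le M}\big]\le\sqrt\epsilon\,(1+B\sqrt\epsilon)+CB\epsilon\le\sqrt\epsilon\,(1+C/L).$$
Lemma 2(b,c) gives $\mathbb E[|Z|1_{|Z|>M}]\le CL\epsilon$, and so
$$\Big|\mathcal L(u)-\sum_lc_l\frac{b_l'(0)}l\Big|\le CBL\epsilon\le C\sqrt\epsilon/L.$$
Take suprema over $c$ in the last two displays and apply Proposition 1. We obtain
$$\Big(\sum_{l\le K}\mathcal L(H_{l-1})^2\Big)^{1/2}\le\sqrt\epsilon\,\big((1+C/L)\sqrt{\Lambda_K}+C/L\big).$$
Squaring proves the lemma, because $\Lambda_K\le\frac12\log K+C\le C\log L$. ∎

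### D.4 High degrees

We need two elementary facts about derivatives in the angle.

**Lemma 4 (Angular derivatives).**

(a) *Let $\Phi=\Phi_1+\Phi_2$ be a sum of smooth $2\pi$-periodic functions. For $N\ge1$, integers $m_1,m_2\ge3$ and $c\in\mathbb R$,*
$$\|\Phi'\|_\infty\le N\|\Phi-c\|_\infty+8\sum_{i=1,2}N^{2-m_i}\|\Phi_i^{(m_i)}\|_\infty.$$

(b) *If $|Z|\le R$ and $|G^{(i)}(X_\theta)|\le A\Omega^i$ for all $i\le n$, then $|\partial_\theta^nG(X_\theta)|\le A(R\Omega+n)^n$.*

*Proof.* (a) Apply Bernstein's inequality to the part of the Fourier series of $\Phi-c$ with frequencies $|l|\le N$. This gives
$$\|\Phi'\|_\infty\le N\|\Phi-c\|_\infty+2\sum_{|l|>N}|l|\,|\hat\Phi(l)|.$$
Now use $|\hat\Phi_i(l)|\le|l|^{-m_i}\|\Phi_i^{(m_i)}\|_\infty$ and $\sum_{l>N}l^{-2}\le2/N$.

(b) Every $\theta$-derivative of $X_\theta$ is bounded by $R$. Faà di Bruno's formula therefore gives the bound $A\sum_{\mathcal P}(R\Omega)^{|\mathcal P|}$, summed over set partitions of $\{1,\dots,n\}$. Each successive element either starts a new block or joins one of fewer than $n$ existing blocks. The sum is thus at most $(R\Omega+n)^n$. ∎

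**Lemma 5 (Remainder).** *$\sum_{l>K}\mathcal L(H_{l-1})^2\le C\epsilon$.*

*Proof.* By duality, it suffices to show $|\mathcal L(h)|\le C\sqrt\epsilon$ for every finite sum $h=\sum_{l>K}c_lH_{l-1}$ with $\|h\|_\gamma=1$. For $j\ge0$, put $k_j=2^jK\asymp2^jL^2$ and
$$h_j=\sum_{k_j<l\le2k_j}c_lH_{l-1},\qquad u_j=\sum_{k_j<l\le2k_j}\frac{c_l}lH_{l-1},\qquad U_j=\delta u_j,\qquad t_j=\|h_j\|_\gamma.$$
Then $U_j'=h_j$, $\|u_j\|_\gamma\le t_j/k_j$, $\|U_j\|_\gamma\le t_j/\sqrt{k_j}$ and $\sum_jt_j^2=1$.

We truncate each block at its own radius. Set
$$R_j=2^{1+j/4}L,\qquad\tau_j=\mathbb P(|Z|>R_j),\qquad G_j=U_j\chi,\qquad\Phi_j(\theta)=\mathbb E[G_j(X_\theta)1_{|Z|\le R_j}].$$
Summing a geometric series and using Lemma 2(b),
$$\sum_jR_j^2\tau_j=\mathbb E\sum_{j:R_j<|Z|}R_j^2\le C\,\mathbb E[|Z|^21_{|Z|>2L}]\le C\epsilon.\tag{14}$$

*Step 1: $\Phi_j$ is nearly constant.* We have $G_j=\delta(u_j\chi)+u_j\chi'$, and the first term has Gaussian mean zero. Thus
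$$\mathbb E[G_j(X_\theta)]-\int G_j\gamma=\mathbb E[\delta(u_j\chi)(X_\theta)]+\int u_j\chi'\,(\rho_\theta-\gamma).$$
By (8) and Lemma 2(a), the first term on the right has absolute value at most $\frac32\sqrt\epsilon\,\|u_j\|_\gamma$. On the support of $\chi'$ we have $|\chi'|\le3|x|$ and $|\rho_\theta-\gamma|\le\frac52|w|\sqrt\gamma$. The second term is therefore bounded by $C\|u_j\|_\gamma\|xw\|_2\le C\sqrt\epsilon\,\|u_j\|_\gamma$.

By Cauchy–Schwarz, discarding the event $|Z|>R_j$ costs at most $\frac32\|U_j\|_\gamma\sqrt{\tau_j}$. Hence
$$\Big\|\Phi_j-\int G_j\gamma\Big\|_\infty\le Ct_j\Big(\frac{\sqrt\epsilon}{k_j}+\sqrt{\frac{\tau_j}{k_j}}\Big).\tag{15}$$

*Step 2: $\Phi_j$ is nearly a trigonometric polynomial.* We have $\|U_j^{(i)}\|_\gamma\le(2k_j)^{i/2}t_j/\sqrt{k_j}$. The second bound in (4) then gives, for all $i\ge0$,
$$|U_j^{(i)}|\le A_j(2^{j/2}L)^i\ \text{ on }[-L,L],\qquad A_j=Ct_je^{L^2/4}.$$
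By (12) and Leibniz's rule, $|G_j^{(i)}|\le A_j(3\cdot2^{j/2}L)^i$ on $\mathbb R$ for $i\le m+j$.

Split $\Phi_j=\Phi_{\rm in}+\Phi_{\rm out}$ according to whether $|Z|\le M$ or $M<|Z|\le R_j$. On the first event, $G_j(X_\theta)=U_j(X_\theta)$ for every $\theta$, so the derivative bounds hold there to all orders. The second event has probability at most $C\epsilon$. Put
$$m_1=\lceil L^2\rceil+j,\qquad m_2=m+j,\qquad\nu=8L^22^{3j/4}.$$
Then $3\le m_1,m_2\le\nu/4$ and $R_j\cdot3\cdot2^{j/2}L=3\nu/4$. Lemma 4(b) gives
$$\|\Phi_{\rm in}^{(m_1)}\|_\infty\le A_j\nu^{m_1},\qquad\|\Phi_{\rm out}^{(m_2)}\|_\infty\le C\epsilon A_j\nu^{m_2}.$$
Apply Lemma 4(a) with $N=e^5\nu$. By (9), its error term is at most
$$Ct_j\,L^42^{3j/2}e^{-5j}\,e^{L^2/4}\big(e^{-5L^2}+\epsilon L^{-5}\big)\le Ct_j2^{-j}\sqrt\epsilon.$$
Since $N/k_j\asymp2^{-j/4}$ and $N/\sqrt{k_j}\asymp R_j$, combining this with (15) gives
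$$|\Phi_j'(0)|\le Ct_j\big(2^{-j/4}\sqrt\epsilon+R_j\sqrt{\tau_j}\big).\tag{16}$$

*Step 3: summing the blocks.* Direct differentiation gives
$$\Phi_j'(0)=\mathbb E\big[Y(h_j\chi+U_j\chi')(X)1_{|Z|\le R_j}\big].$$
Since $\chi'$ vanishes on $[-M,M]$, Lemma 2(a,d) gives
$$\mathbb E|Y(U_j\chi')(X)|\le CL\sqrt\epsilon\,\|U_j\|_\gamma\le Ct_j2^{-j/2}\sqrt\epsilon.$$
By (16), Cauchy–Schwarz in $j$, and (14),
$$\sum_j\big|\mathbb E[Y(h_j\chi)(X)1_{|Z|\le R_j}]\big|\le C\sqrt\epsilon.$$

*Step 4: removing the truncation.* The remaining part of $\mathcal L(h)$ is
$$\mathbb E\Big[Y\chi(X)\sum_{j:R_j<|Z|}h_j(X)\Big].$$
The inner sum is empty unless $|Z|>2L$. It is always bounded in absolute value by $h^*(X)$, where $h^*=\sup_J|\sum_{j\le J}h_j|$. By Lemma 2(a,b), the expectation has absolute value at most $C\sqrt\epsilon\,\|h^*\|_\gamma$.

The sum $\sum_{j\le J}h_j$ is the projection of $h$ onto degrees less than $2k_J$. For each degree $d\ge0$,
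$$\sum_J\big(1_{d<2k_J}-e^{-d/k_J}\big)^2\le\sum_{J:\,d<2k_J}(d/k_J)^2+\sum_{J:\,d\ge2k_J}e^{-2d/k_J}\le C.$$
Hence $\sum_J\|\sum_{j\le J}h_j-T_{1/k_J}h\|_\gamma^2\le C$. The maximal theorem now gives $\|h^*\|_\gamma\le C$. ∎

Insert Lemmas 3 and 5 into (13). Since $L^{-1/2}\log K\le C$ and $\log K\le\log\log(1/\epsilon)+C$, Theorem 1 follows. ∎

## E. Proof of Theorem 2

First let $D=2$. In this appendix, expectations without a subscript are under $\gamma_2$. Put $K=\lfloor\frac1{22}\log(1/\epsilon)\rfloor$, and let $b_l$ be given by (7).

*A polynomial perturbation.* At each frequency $-l,-l+2,\dots,l$, the Fourier coefficient of $\cos^l\theta$ is at least $2^{-l}$. Dividing Fourier coefficients and using $|b_l|\le1$, we find $\beta_l\in\mathcal T_l$ with
$$b_l(\theta)=\frac1{2\pi}\int_0^{2\pi}\beta_l(\alpha)\cos^l(\theta-\alpha)\,d\alpha,\qquad\frac1{2\pi}\int_0^{2\pi}\beta_l^2\le4^l.$$
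Define
$$V(Z)=\sum_{l=1}^K\frac1{2\pi\sqrt l}\int_0^{2\pi}\beta_l(\alpha)H_l(X_\alpha)\,d\alpha .$$
Let $g_\theta=(\cos\theta,\sin\theta)$. Differentiating and applying (5) gives
$$\mathbb E[g_\theta^T\nabla V\mid X_\theta]=\sum_{l\le K}b_l(\theta)H_{l-1}(X_\theta),\qquad\mathbb E[\partial_yV\mid X]=\sum_{l\le K}\frac{b_l'(0)}lH_{l-1}(X).\tag{17}$$
By Appendix C, the first function has squared norm at most $1$, and the second has squared norm at least $\frac12\log K$.

*Making it a density.* By (4) and $2\sqrt3<4$,
$$|V|+|\nabla V|+|\nabla^2V|\le C4^Ke^{|Z|^2/8}.$$
Fix a smooth $\zeta$ that equals $1$ on the unit disc and vanishes outside the disc of radius $2$. Let $W$ be the function $V(Z)\zeta(Z/(4\sqrt K))$ minus its mean. Then
$$\|W\|_{C^2}\le C4^Ke^{8K}\le Ce^{10K},$$
$$\mathbb E|\nabla W-\nabla V|^2\le C16^K\,\mathbb E\big[e^{|Z|^2/4}1_{|Z|>4\sqrt K}\big]\le C16^Ke^{-4K}\le Ce^{-K}.\tag{18}$$
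Set $\eta=(1-1/K)\sqrt\epsilon\le e^{-11K}$ and $q=\gamma_2\,(1+\eta W)$. Since $\|\eta W\|_{C^2}\le Ce^{-K}$, for small $\epsilon$ this is a smooth, positive, strongly log-concave density with bounded $f^*$.

*Computing the slices.* We have $qf^*=-\eta\gamma_2\nabla W$, so
$$S_{r,g}=\eta^2\,\mathbb E\left[\frac{\mathbb E[r^T\nabla W\mid g^TZ]^2}{1+\eta\,\mathbb E[W\mid g^TZ]}\right].$$
For large $K$, (17) and (18) give
$$\sqrt{S_{\rm tie}}\le\eta\,(1+Ce^{-K/2})\le\sqrt\epsilon,\qquad S_{e_2,e_1}\ge\epsilon\,(1-C/K)\,\tfrac12\log K.$$
The last expression is at least $\frac12\epsilon\log\log(1/\epsilon)-C\epsilon$.

For $D>2$, use $q\otimes\gamma_{D-2}$, which leaves $S_{e_2,e_1}$ unchanged. Write the first two coordinates of a unit vector $g$ as $tg_\theta$, with $0\le t\le1$. Then $g^Tf^*=t\,g_\theta^Tf^*$, and $g^Tx$ is a function of $X_\theta$ and of variables independent of $Z$. Conditional Jensen's inequality gives $S_{g,g}\le t^2S_{g_\theta,g_\theta}\le\epsilon$. ∎

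## F. Proof of Theorem 3

### F.1 Moving the mean and the score independently

Let $s=p_1'/p_1$. The functionals $\varphi\mapsto\int\varphi$ and $\varphi\mapsto\int s\varphi'$ on $C_c^\infty(\mathbb R)$ are linearly independent. Otherwise $s$ would be affine, and $p_1$ would be Gaussian. We can therefore fix $\varphi_1,\varphi_2\in C_c^\infty(\mathbb R)$ with
$$\int\varphi_1=1,\quad\int s\varphi_1'=0,\qquad\int\varphi_2=0,\quad\int s\varphi_2'=-1.$$
Let $\kappa_0$ be a sufficiently small constant. For $|\alpha|,|\beta|\le\kappa\le\kappa_0$, the function
$$p_{\alpha,\beta}=p_1-\alpha\varphi_1'-\beta\varphi_2'$$
is a density between $p_1/2$ and $3p_1/2$. Its mean exceeds that of $p_1$ by $\alpha$. Its score difference $\Delta=s-p_{\alpha,\beta}'/p_{\alpha,\beta}$ satisfies
$$p_{\alpha,\beta}\,\Delta=\alpha(\varphi_1''-s\varphi_1')+\beta(\varphi_2''-s\varphi_2').$$
Thus $|\Delta|\le C\kappa$, and $\Delta$ has mean $\beta$ under $p_{\alpha,\beta}$. The variance and the Fisher information of $p_{\alpha,\beta}$ are at most $C$.

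For $a,b\in[-\kappa,\kappa]^D$, write $q_{a,b}=\bigotimes_ip_{a_i,b_i}$.

**Lemma 6 (Projections nearly depend only on their mean).** *Let $a,b,\tilde a,\tilde b\in[-\kappa,\kappa]^D$, and let $g$ be a unit vector with $g^Ta=g^T\tilde a$. The densities $\rho,\tilde\rho$ of $g^Tx$ under $q_{a,b}$ and $q_{\tilde a,\tilde b}$ satisfy $\|\sqrt\rho-\sqrt{\tilde\rho}\|_2\le C\kappa$.*

*Proof.* Interpolate the parameters linearly over $t\in[0,1]$. Let $q_t=\bigotimes_iq_{i,t}$ be the resulting density, $\mathbb E_t$ its expectation, and $\rho_t$ the density of $g^Tx$. Then $\partial_tq_{i,t}=-(\psi_iq_{i,t})'$, where
$$\psi_i=\frac{(\tilde a_i-a_i)\varphi_1+(\tilde b_i-b_i)\varphi_2}{q_{i,t}},\qquad|\psi_i|+|\psi_i'|\le C\kappa,\qquad\mathbb E_t[\psi_i(x_i)]=\tilde a_i-a_i.$$
Put $\Psi=\sum_ig_i\psi_i(x_i)$ and $\sigma=\sum_ig_i\sigma_i(x_i)$, where $\sigma_i=q_{i,t}'/q_{i,t}$. For $h\in C_c^\infty(\mathbb R)$, two integrations by parts give
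$$\frac d{dt}\mathbb E_t[h(g^Tx)]=\mathbb E_t[\Psi\,h'(g^Tx)]=-\mathbb E_t\big[(g^T\nabla\Psi+\Psi\sigma)\,h(g^Tx)\big].$$
We have $|g^T\nabla\Psi|=|\sum_ig_i^2\psi_i'|\le C\kappa$. The hypothesis gives $\mathbb E_t\Psi=0$, so $\Psi=\sum_ig_i\bar\psi_i$, where $\bar\psi_i=\psi_i-\mathbb E_t\psi_i$. The $\sigma_i$ are also centred. By independence,
$$\mathbb E_t[\Psi^2\sigma^2]\le\sum_ig_i^4\,\mathbb E_t[\bar\psi_i^2\sigma_i^2]+3\,\mathbb E_t[\Psi^2]\,\mathbb E_t[\sigma^2]\le C\kappa^2.$$
The density $\rho_t$ is positive and polynomial in $t$. Duality in $L^2(\rho_t)$ now gives $\int(\partial_t\rho_t)^2/\rho_t\le C\kappa^2$, that is, $\|\partial_t\sqrt{\rho_t}\|_2\le C\kappa$. Integrating over $t$ proves the lemma. ∎

### F.2 A rotating mixture

For $D\ge3$, the vectors $v,v'$ with entries
$$v_i=\sqrt{2/D}\,\cos(2\pi i/D),\qquad v_i'=\sqrt{2/D}\,\sin(2\pi i/D)$$
are orthonormal. Let $\lambda\ge1$ be such that $\kappa=\lambda\sqrt{2/D}\le\kappa_0$, and set
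$$a(\theta)=\lambda(v\cos\theta+v'\sin\theta),\qquad b(\theta)=\lambda(-v\sin\theta+v'\cos\theta).$$
Both vectors lie in $[-\kappa,\kappa]^D$. Draw $\theta$ uniformly on the circle and then $x\sim q_{a(\theta),b(\theta)}$. Let $q$ be the density of $x$.

Let $f_\theta$ be the score difference between $p$ and $q_{a(\theta),b(\theta)}$. Differentiating the mixture gives $f^*(x)=\mathbb E[f_\theta(x)\mid x]$. In particular $f^*$ is bounded, and since $q\le(3/2)^Dp$, Assumption 1 holds.

Given $\theta$, the coordinates of $f_\theta(x)$ are independent. Hence $r^Tf_\theta(x)$ has conditional mean $r^Tb(\theta)$ and conditional variance at most $C\kappa^2$. It follows that
$$\Big|\sqrt{S_{r,g}}-\big\|\mathbb E[r^Tb(\theta)\mid g^Tx]\big\|_{L^2}\Big|\le C\kappa.\tag{19}$$

*Tied slices.* Fix $g$ and write $g^Ta(\theta)=\lambda t\cos(\theta-\theta_0)$ with $0\le t\le1$. Then $g^Tb(\theta)=-\lambda t\sin(\theta-\theta_0)$. The reflection $\theta^*=2\theta_0-\theta$ preserves $g^Ta$ and reverses the sign of $g^Tb$. Writing $\mathbb E_\theta$ for expectation given $\theta$, we have
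$$\mathbb E[g^Tb(\theta)h(g^Tx)]=\frac1{4\pi}\int_0^{2\pi}g^Tb(\theta)\,\big(\mathbb E_\theta h-\mathbb E_{\theta^*}h\big)\,d\theta.$$
Lemma 6 and Cauchy–Schwarz give
$$|\mathbb E_\theta h-\mathbb E_{\theta^*}h|\le C\kappa\,(\mathbb E_\theta h^2+\mathbb E_{\theta^*}h^2)^{1/2}.$$
The integral is therefore at most $C\lambda\kappa\,(\mathbb E_qh^2)^{1/2}$. By duality and (19),
$$S_{\rm tie}\le C_1\lambda^4/D.$$

*An untied slice.* Take $g=v$ and $r=v'$, so that $r^Tb(\theta)=g^Ta(\theta)=\lambda\cos\theta=:\xi$. Given $\theta$, the variable $g^Tx$ has mean $\xi$ plus a fixed constant, and variance at most $C$. The best predictor of $\xi$ from $g^Tx$ thus has mean squared error at most $C$, so
$$\|\mathbb E[\xi\mid g^Tx]\|_{L^2}^2\ge\lambda^2/2-C.$$
By (19), $S_{\max}\ge\lambda^2/4$ once $\lambda$ exceeds a constant $\lambda_0\ge1$.

Finally, choose $\lambda=(D\epsilon/C_1)^{1/4}$. If $C/D\le\epsilon\le1$ with $C$ sufficiently large, then $D\ge3$, $\lambda\ge\lambda_0$ and $\kappa\le\kappa_0$. We obtain $S_{\rm tie}\le\epsilon$ and $S_{\max}\ge c\sqrt{D\epsilon}$. The last assertion of the theorem follows by taking $\epsilon=D^{-1/2}$. ∎

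## G. Proof of Proposition 2

For $p=\gamma_2$, integration by parts gives
$$SK_{r,g}=\int\Big|\mathbb E_q\big[(-r^Tx+i\xi\,r^Tg)\,e^{i\xi g^Tx}\big]\Big|^2\hat k(\xi)\,d\xi.$$
The inner expectation is linear in $q$ and vanishes for $q=\gamma_2$. For $R>1$, take $\eta=R^{-3/4}$ and
$$q=(1-\eta)\,\gamma_2+\eta\;\mathcal N(0,1)\otimes\mathcal N(R,R^2).$$
For $r=e_2$ and $g=e_1$, the inner expectation equals $-\eta Re^{-\xi^2/2}$. Hence $SK_{e_2,e_1}=cR^{1/2}$.

Now let $r=g=(g_1,g_2)$. Under the second component, $g^Tx\sim\mathcal N(a,\sigma^2)$ with $a=Rg_2$ and $\sigma^2=g_1^2+R^2g_2^2$. Thus $\max(1,|a|)\le\sigma\le R$, and
$$SK_{g,g}=\eta^2\int\big(a^2+(\sigma^2-1)^2\xi^2\big)e^{-\sigma^2\xi^2}\hat k(\xi)\,d\xi\le C\eta^2\sigma\le CR^{-1/2}.$$
Letting $R\to\infty$ completes the proof. ∎
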